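# Resolution Needs Structure-Aware Encodings to Exploit Clique-width

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfiability is decidable in time $2^{O(k)}\cdot\mathrm{poly}(n)$ for formulas of size $n$ that come with a $k$-expression of their directed incidence graph. This has motivated SAT encodings that preserve clique-width, in particular for abstract argumentation. However, clause-learning solvers produce resolution proofs, and it is unclear whether resolution can use small clique-width the way it uses small primal treewidth.

We prove unconditionally that it cannot. For every sufficiently large $k$ and every $n\ge 2^k$, some unsatisfiable formula of size at most $n$ and directed incidence clique-width at most $k$ requires resolution length $n^{\Omega(k)}$. Length $n^{O(k)}$ always suffices. For $n\ge 2^{k/\varepsilon}$, a lower bound of $n^{\Omega(\varepsilon k)}$ survives the addition of $n^{1-\varepsilon}$ auxiliary variables defined by AND or OR gates of any fan-in. In contrast, $O(kn)$ such variables, placed along a $k$-expression, give length $2^{O(k)}n+O(n^2)$. The same gap separates the standard encodings of stable, admissible, and complete semantics from decomposition-guided ones.

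## 1 Introduction

Many reasoning problems are solved by translating them into SAT. Their instances often have structure, and one hopes that the solver benefits from it. For primal treewidth, this hope has a rigorous basis. An unsatisfiable formula of primal treewidth $k$ has a resolution refutation of length $2^{O(k)}n$ [1, 19], and resolution is the proof system behind conflict-driven clause learning (CDCL) [4].

Clique-width is more general than treewidth and also covers dense instances. From the algorithmic side, it behaves equally well.

**Proposition 1** ([12]). *Given a CNF formula of size $n$ and a $k$-expression of its directed incidence graph, its models can be counted in time $2^{O(k)}\cdot\mathrm{poly}(n)$.*

Starting from this result, Mahmood, Hecher, Groven, and Fichte [15] designed encodings of argumentation problems that follow a $k$-expression and increase the directed clique-width only linearly. Proposition 1, however, concerns a dedicated dynamic programming algorithm. It leaves a basic question about such encodings: *Does small clique-width help a SAT solver, or must the encoding spell out the decomposition?* We answer this question for resolution.

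*Our main contributions* are the following.

1. The worst-case resolution length for directed incidence clique-width $k$ is $n^{\Theta(k)}$, for all sufficiently large $k$ and $n\ge 2^k$. Hence no bound $f(k)\cdot n^{o(k)}$ holds. This applies to every solver whose reasoning resolution simulates, whatever its heuristics.
2. We determine how many auxiliary variables are needed to remove this obstacle, when they are defined by AND or OR gates. For fixed $\varepsilon>0$, no choice of $n^{1-\varepsilon}$ of them gives a bound $f(k)\cdot\mathrm{poly}(n)$, while $O(kn)$ of them do.
3. For credulous acceptance under stable, admissible, and complete semantics, the standard encodings can require length $n^{\Omega(k)}$ on frameworks of directed clique-width $k$. Decomposition-guided encodings of the same instances have refutations of length $2^{O(k)}n$.

| Formula | Added definitions | Refutation length | Ref. |
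|---|---|---|---|
| CNF | none | $n^{\Theta(k)}$ | Thm. 7, 8 |
| CNF | at most $n^{1-\varepsilon}$ | $n^{\Omega(\varepsilon k)}$ | Thm. 8 |
| CNF | $O(kn)$ | $2^{O(k)}n+O(n^2)$ | Thm. 5 |
| Standard encoding of an AF | at most $n^{1-\varepsilon}$ | $n^{\Omega(\varepsilon k)}$ | Thm. 15 |
| Guided encoding of an AF | none | $2^{O(k)}n$ | Thm. 6 |

*Table 1: Worst-case bounds for size $n$. Here $k$ is the directed clique-width of the incidence graph or of the argumentation framework (AF), which has no self-attacks. Lower bounds assume that $k$ exceeds an absolute constant and $n\ge2^{k/\varepsilon}$, with $\varepsilon=1$ in the first row.*

**Related Works.** The closest work studies resolution under incidence treewidth, following a question of Szeider. Refutations of length $f(k)\cdot\mathrm{poly}(n)$ are known for incidence pathwidth [14], one-sided treewidth [8], and weighted incidence treewidth [7]. Fürer [13] obtained them for incidence treewidth in an extension of resolution. Our hard formulas contain large bicliques, so they do not bear on incidence treewidth. We know of no earlier resolution lower bound of the form $n^{\omega(1)}$, as $k$ grows, for directed clique-width. For undirected incidence clique-width, SAT is W[1]-hard [17] and solvable in time $n^{O(k)}$ [20, 21]. The lower bounds of [15] concern running time and assume the Exponential Time Hypothesis.

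Our guided encodings are variants of those in [15]. Mengel and Wallon [16] showed that auxiliary variables can turn small directed clique-width into small treewidth. Our lower bound builds on tree evaluation [9], the classical pebbling argument for trees [18], adversary arguments for resolution width [2], and random restrictions of substituted formulas [3, 5]. In particular, restrictions that charge a factor $n^{\Omega(1)}$ for a literal appear in [3]. The new ingredients are a substitution that preserves clique-width while charging the two polarities differently, and a formula that remains hard under this unequal charge.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and take logarithms to base 2. Statements marked with $\star$ are proved in the final section.

**Satisfiability and Resolution.** A clause is a set of literals without a complementary pair. The *size* $\|\varphi\|$ of a CNF formula is its total number of variables, clauses, and literal occurrences. A *refutation* of $\varphi$ is a sequence of clauses ending in the empty clause. Each member is a clause of $\varphi$ or the resolvent $C\vee D$ of earlier members $C\vee x$ and $D\vee\neg x$.

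A *definition* $\xi\leftrightarrow\bigvee L$ introduces a fresh variable $\xi$. Here $L$ is any set of constants and literals over existing variables, including earlier defined ones. The definition stands for the clauses $\neg\xi\vee\bigvee L$ and $\xi\vee\neg\ell$ for $\ell\in L$, simplified in the obvious way. Negation gives AND gates as well. A *refutation with $t$ definitions* may use the clauses of $t$ definitions as axioms. Its *length* is its number of clauses plus $t$. With unrestricted $t$, this is extended resolution.

A *substitution* replaces variables by literals or constants. A clause *becomes true* if its image contains the constant 1 or a complementary pair. The following standard fact is proved by induction along the refutation.

**Proposition 2.** *Suppose that under a substitution, every clause of $\varphi$ becomes true or becomes a superset of a clause of $\psi$. Then each refutation of $\varphi$ yields a refutation of $\psi$ that is no longer. Each new clause is contained in the image of an old clause that did not become true.*

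The *primal graph* of a formula joins two variables if they share a clause.

**Proposition 3** ([1, 19]). *An unsatisfiable formula with $n$ variables and primal treewidth $\omega$ has a refutation of length $2^{O(\omega)}n$.*

**Abstract Argumentation.** An *argumentation framework* (AF) is a directed graph $F=(A,R)$ of arguments and attacks [11]. We consider AFs without self-attacks. A set $E\subseteq A$ is *conflict-free* if it contains no attack. It *defends* $a$ if it attacks every attacker of $a$. A conflict-free set is *stable* if it attacks all other arguments, and *admissible* if it defends all its members. An admissible set is *complete* if it contains every argument it defends. We abbreviate these semantics by $\mathsf{stab}$, $\mathsf{adm}$, and $\mathsf{comp}$, and call such sets *extensions*. An argument is *credulously accepted* if it belongs to some extension.

The *standard encodings* [6] have a variable $e_a$ for each argument and a clause $\neg e_a\vee\neg e_{a'}$ for each attack $(a',a)$. In addition, they contain

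$$
\begin{aligned}
\mathsf{stab}:\quad& e_a\vee\textstyle\bigvee_{(a',a)\in R}e_{a'} &&\text{for } a\in A,\\
\mathsf{adm}:\quad& \neg e_a\vee\textstyle\bigvee_{(a'',a')\in R}e_{a''} &&\text{for } (a',a)\in R,\\
\mathsf{comp}:\quad& o_a\leftrightarrow\textstyle\bigvee_{(a',a)\in R}e_{a'},\qquad e_a\vee\bigvee_{(a',a)\in R}\neg o_{a'} &&\text{for } a\in A.
\end{aligned}
$$

The encoding for $\mathsf{comp}$ also contains the clauses for $\mathsf{adm}$. To test credulous acceptance of $a$, one adds the unit clause $e_a$.

**Incidence Graphs and Clique-width.** A *$k$-expression* builds a directed graph from single vertices with colors in $[k]$. Its operations are disjoint union, recoloring, and $\eta_{c,c'}$ for $c\ne c'$, which adds all edges from color $c$ to color $c'$. The *directed clique-width* is the least $k$ for which such an expression exists. Undirected clique-width is defined in the same way, and forgetting directions does not increase the width.

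The *directed incidence graph* of $\varphi$ has the variables and clauses as vertices. It has an edge $(C,x)$ if $x\in C$ and an edge $(x,C)$ if $\neg x\in C$. Its directed clique-width is denoted by $\mathsf{dcw}(\varphi)$.

The unions of a $k$-expression form a rooted binary tree $T$ whose leaves are the vertices. Let $V_b$ be the set of vertices below a node $b$. The colors just before the next union, or the final colors at the root, split $V_b$ into at most $k$ *classes*. Vertices in one class have the same in-neighbors and out-neighbors outside $V_b$. Each class at a child is contained in a class at its parent.

## 3 Refutations Along K-Expressions

We begin with the upper bounds, which show what the auxiliary variables of a structure-aware encoding achieve.

### 3.1 With Guided Definitions

Fix a $k$-expression of a directed graph $G=(V,E)$, and a literal or constant $p_v$ for each vertex $v$. For each node $b$ and class $Y$ at $b$, we define two variables:

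$$
\begin{aligned}
\mathit{up}_{b,Y}&\leftrightarrow p_v &&\text{if $b$ is the leaf $v$},\\
\mathit{up}_{b,Y}&\leftrightarrow\textstyle\bigvee \mathit{up}_{b',Y'} &&\text{over all classes $Y'\subseteq Y$ at children $b'$ of $b$},\\
\mathit{dn}_{b,Y}&\leftrightarrow 0 &&\text{if $b$ is the root},\\
\mathit{dn}_{b,Y}&\leftrightarrow \mathit{dn}_{\hat b,\hat Y}\vee\textstyle\bigvee\mathit{up}_{b',Y'} &&\text{otherwise}.
\end{aligned}
$$

In the last line, $\hat Y\supseteq Y$ is a class at the parent $\hat b$, and $Y'$ ranges over the classes at the sibling $b'$ that have edges to $Y$. Let $q_v$ denote $\mathit{dn}_{v,\{v\}}$.

**Lemma 4** (Correctness). *These $O(k|V|)$ definitions force $q_v\leftrightarrow\bigvee_{(u,v)\in E}p_u$. For every edge $(u,v)$, the clause $\neg p_u\vee q_v$ can be derived from them in $O(|V|)$ steps.*

*Proof.* Between classes at sibling nodes, either all edges in a given direction are present or none are. By induction from the leaves, $\mathit{up}_{b,Y}$ is the disjunction of $p_u$ over $u\in Y$. By induction from the root, $\mathit{dn}_{b,Y}$ is the disjunction of $p_u$ over all $u\notin V_b$ with edges to $Y$. For an edge $(u,v)$, the binary defining clauses along the path from $u$ to $v$ in $T$ form a chain of implications from $p_u$ to $q_v$. ∎

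Apart from the $p_v$, each definition involves only variables of one node and its children. Taking these variables as the bags gives a tree decomposition of width $O(k)$. This remains true if we use two copies of the construction, give each leaf a private variable, and add clauses local to single leaves.

**Theorem 5** (Guided UB). *Every unsatisfiable formula $\varphi$ of size $n$ with $\mathsf{dcw}(\varphi)\le k$ has a refutation with $O(kn)$ definitions and length $2^{O(k)}n+O(n^2)$.*

*Proof.* Apply the construction to the directed incidence graph with $p_x=\neg x$ and $p_C=0$. Apply a second copy to the reversed graph with $p'_x=x$ and $p'_C=0$. Then $q_C\vee q'_C$ is equivalent to $C$. By Lemma 4, it can be derived from $C$ in $O(|C|\,n)$ steps. These clauses and the definitions form an unsatisfiable formula of primal treewidth $O(k)$, so Proposition 3 applies. ∎

For an AF, apply the construction with $p_a=e_a$ and call the outputs $o_a$. Apply it again with $p_a=\neg o_a$ and call the outputs $f_a$. The *guided encodings* consist of these definitions and, for every argument $a$,

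$$
\mathsf{stab}:\ e_a\leftrightarrow\neg o_a,\qquad
\mathsf{adm}:\ e_a\to(\neg o_a\wedge\neg f_a),\qquad
\mathsf{comp}:\ e_a\to\neg o_a,\ \ e_a\leftrightarrow\neg f_a .
$$

**Theorem 6** (Guided UB for AFs). *Let $F=(A,R)$ be an AF with a $k$-expression, and let $\sigma\in\{\mathsf{stab},\mathsf{adm},\mathsf{comp}\}$. The models of the guided encoding correspond bijectively to the $\sigma$-extensions. If $a$ is not credulously accepted, then the encoding together with $e_a$ has a refutation of length $2^{O(k)}|A|$.*

*Proof.* The variables $e_a$ select a set and determine all other variables. By Lemma 4, $o_a$ says that the set attacks $a$, and $\neg f_a$ says that it defends $a$. The added clauses thus state the semantics. The primal treewidth is $O(k)$, so Proposition 3 applies. ∎

We use this variant because it does not depend on the order of edge introductions. The admissibility formulas of [15] do: if $a$ and $a'$ attack each other and the attack from $a$ is introduced first, they reject $\{a\}$.

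### 3.2 Without Definitions

Without auxiliary variables, resolution can record that a disjunction is true by naming one of its true literals. This costs a factor of $n$ for each class.

**Theorem 7** ($\star$, Resolution UB). *Every unsatisfiable formula of size $n\ge2$ whose undirected incidence graph has clique-width at most $k$ has a refutation of length $n^{O(k)}$. In particular, this holds if $\mathsf{dcw}(\varphi)\le k$.*

## 4 Lower Bounds: Can We Skip the Encoding?

Our main result shows that the exponent in Theorem 7 is optimal up to a constant factor. It also shows that Theorem 5 needs an almost linear number of definitions.

**Theorem 8** (Resolution LB). *There are constants $c>0$ and $k_0$ such that the following holds for all $0<\varepsilon\le1$, $k\ge k_0$, and $n\ge2^{k/\varepsilon}$. There is an unsatisfiable formula $\varphi$ with $\|\varphi\|\le n$ and $\mathsf{dcw}(\varphi)\le k$ such that every refutation of $\varphi$ with at most $n^{1-\varepsilon}$ definitions has length at least $n^{c\varepsilon k}$.*

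### 4.1 The Hard Formulas

Fix an integer $w\ge1$, and put $r=8w$, $K=512w$, and $Z=\mathbb F_2^r$. We represent each value in $Z$ by a subset of $[K]$.

**Lemma 9** ($\star$). *There are sets $S(\mu)\subseteq[K]$ for $\mu\in Z$ with two properties.*

- *(S1) For distinct $\mu,\mu'$, we have $|S(\mu)\setminus S(\mu')|>w$. In particular, $|S(\mu)|>w$.*
- *(S2) For any at most $w$ pairs $(i_j,\mu_j)\in[K]\times Z$, there is a $\delta\in Z$ with $i_j\notin S(\mu_j+\delta)$ for all $j$.*

**The Base Formula.** Take a complete binary tree of height $H$, whose leaves have height 0 and whose root is $rt$. Each node $v$ has *gate variables* $y_{v,1},\dots,y_{v,K}$. Each leaf $v$ also has a vector $z_v$ of $r$ *input variables*. The formula $\psi_H$ consists of the following clauses:

$$
(z_v=\mu)\to y_{v,i}\qquad\text{for each leaf $v$, $\mu\in Z$, and $i\in S(\mu)$,}\tag{1}
$$

$$
\Big(\bigwedge_{j\in S(\mu_0)}y_{v_0,j}\wedge\bigwedge_{j\in S(\mu_1)}y_{v_1,j}\Big)\to y_{v,i}\tag{2}
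$$

for each node $v$ with children $v_0,v_1$, all $\mu_0,\mu_1\in Z$, and $i\in S(\mu_0+\mu_1)$, and

$$
\neg y_{rt,i}\qquad\text{for } i\in[K].\tag{3}
$$

Every clause contains at most one positive gate literal. A *labeling* $\lambda$ assigns a value in $Z$ to every node, with $\lambda(v)=\lambda(v_0)+\lambda(v_1)$ at inner nodes. It is determined by its values at the leaves, and we identify it with the assignment $z_v=\lambda(v)$.

**The Lifted Formula.** We replace each variable $p$ of $\psi_H$ by a *gadget*. It consists of a selector $s_p$ and two *blocks* $X_p^0,X_p^1$ of variables. The blocks have size $m$ if $p$ is a gate variable, and size 1 otherwise. The intended meaning is that $p$ is true exactly when the selected block is all false. Writing $[s_p\ne\beta]$ for the literal that is false exactly when $s_p=\beta$, put

$$
\begin{aligned}
\mathrm{lift}(p)&=\{\,[s_p\neq\beta]\vee\neg x \;:\; \beta\in\{0,1\},\ x\in X_p^\beta\,\},\\
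\mathrm{lift}(\neg p)&=\{\,[s_p\neq\beta]\vee\textstyle\bigvee X_p^\beta \;:\; \beta\in\{0,1\}\,\}.
\end{aligned}
$$

The formula $\varphi_{H,m}$ contains, for each clause $\ell_1\vee\dots\vee\ell_q$ of $\psi_H$, all clauses $D_1\vee\dots\vee D_q$ with $D_j\in\mathrm{lift}(\ell_j)$.

**Intuition.** Read a refutation backwards, as a prover who queries variables and remembers some of the answers. To remember that a gate is false, the prover must name one of $m$ variables. Remembering that it is true costs only a constant factor. A short refutation therefore keeps few false gates. By (S2), few false gates never exclude all values, so the prover cannot follow a contradiction down from the root. It has to evaluate the tree from the leaves, which requires storing a value at many levels at once. By (S1), each stored value takes $\Omega(w)$ true gates.

**Lemma 10** (Correctness). *The formula $\varphi_{H,m}$ is unsatisfiable.*

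*Proof.* Suppose that $\psi_H$ has a model, and let $\lambda$ be the labeling given by its inputs. By (1), (2), and induction, $y_{v,i}$ is true whenever $i\in S(\lambda(v))$. At the root, this contradicts (3).

Under the intended meaning, a literal $\ell$ is false exactly when some member of $\mathrm{lift}(\ell)$ is false. A model of $\varphi_{H,m}$ would therefore give a model of $\psi_H$. ∎

**Lemma 11** ($\star$, CW-Awareness). *We have $\mathsf{dcw}(\varphi_{H,m})\le 9K+3$ and $\|\varphi_{H,m}\|\le 2^{O(w)}\,2^H m^2$.*

### 4.2 Narrow Refutations

The core of the proof is a trade-off between two kinds of width.

**Lemma 12** (Width LB). *Let $h\ge2w$. Every refutation of $\psi_h$ contains a clause with at least $w$ positive gate literals or at least $wh/2$ literals in total.*

*Proof.* For a clause $C$, let $N_C(v)=\{i:\neg y_{v,i}\in C\}$. Call $v$ *blocked* if $|N_C(v)|>w$, or if $v$ is a leaf and $C$ contains an input variable of $v$. A root-to-leaf path is *free* if it has no blocked node. A node is *open* if it lies on a free path. Call $C$ *good* if there is a labeling $\lambda$ such that:

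- (G1) The root is open and $N_C(rt)=\emptyset$.
- (G2) The labeling $\lambda$ falsifies every input literal of $C$.
- (G3) $|N_C(v)\setminus S(\lambda(v))|\le w$ for every node $v$.
- (G4) If $y_{v,i}\in C$ and $v$ is not open, then $i\notin S(\lambda(v))$.

The empty clause is good. Subclauses of good clauses are good, since deleting literals can only enlarge the set of open nodes.

*No axiom is good.* Clauses (3) violate (G1). In a clause (1), the leaf $v$ is blocked, and (G2) forces $\lambda(v)=\mu$. This contradicts (G4). In a clause (2), conditions (G3) and (S1) force $\lambda(v_0)=\mu_0$ and $\lambda(v_1)=\mu_1$. Both children are blocked, so $v$ is not open. As $i\in S(\lambda(v))$, this again contradicts (G4).

*Narrow good clauses can be extended.* Let $C$ be good, with fewer than $w$ positive gate literals and fewer than $wh/2$ literals. Let $p$ be a variable that does not occur in $C$, and let $v$ be its node. We show that $C\vee p$ or $C\vee\neg p$ is good.

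*Case 1: $v$ is not open.* Then $v\ne rt$, and blocking $v$ would not change the free paths. If $p$ is an input variable, add the literal falsified by $\lambda$. If $p=y_{v,i}$, add $\neg p$ when $i\in S(\lambda(v))$, and add $p$ otherwise. All four conditions are preserved with the same $\lambda$.

*Case 2: $v$ is open and $p$ is a gate variable.* Add the positive literal $p$. No further node becomes blocked, and (G4) imposes nothing at $v$.

*Case 3: $v$ is an open leaf and $p$ is an input variable.* Let $P$ be the free path ending in $v$.

We first show that there is another free path. Suppose not. For each $0\le j<h$, a subtree of height $j$ hangs off $P$, and every path from its root to a leaf meets a blocked node. Either one of its nodes carries more than $w$ literals of $C$, or all its $2^j$ leaves have input variables in $C$. For $j\ge w-1$, it thus accounts for at least $w$ literals. These subtrees are disjoint, so $|C|\ge w(h-w+1)>wh/2$, a contradiction.

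Now apply (S2) to the pairs $(i,\lambda(u))$ with $u\in P$ and $y_{u,i}\in C$, and let $\delta$ be the resulting shift. Adding $\delta$ to $\lambda(u)$ for every $u\in P$ gives a labeling $\lambda'$. Add to $C$ the literal of $p$ that $\lambda'$ falsifies. This blocks $v$ and destroys only the free path $P$. We check the conditions for $\lambda'$.

- (G1) holds because another free path exists.
- (G2) holds because $C$ contained no input variable of $v$.
- Nodes outside $P$ keep their values and their status as open or not open, so (G3) and (G4) persist there.
- On $P$, condition (G3) holds because $|N_C(u)|\le w$, and (G4) holds by the choice of $\delta$.

Finally, suppose that all clauses of a refutation violate both bounds of the lemma. If a good clause $C$ is a resolvent on $p$, then $C\vee p$ contains one premise and $C\vee\neg p$ contains the other. So one premise is good. Starting at the empty clause, we reach a good axiom, which is impossible. ∎

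### 4.3 Short Refutations

**Lemma 13** (Length LB). *Let $H\ge h\ge\max\{2w,3\}$ and $m=2^h$. Every refutation of $\varphi_{H,m}$ with $t\le2^{H-h}/(wh)$ definitions has length at least $2^{wh/5-1}$.*

*Proof.* Suppose that there is a shorter refutation, and put $W=wh/2$. We turn it into a refutation of $\psi_h$ that contradicts Lemma 12.

*A random substitution.* We choose a substitution $\rho$ as follows, independently for each variable $p$ of $\psi_H$.

1. Set $s_p$ to a uniform bit $\beta$.
2. Set all of $X_p^{1-\beta}$ to one further uniform bit.
3. Choose $x_p\in X_p^\beta$ uniformly, replace it by $\neg p$, and set the rest of $X_p^\beta$ to 0.

Every member of $\mathrm{lift}(\ell)$ becomes true or becomes $\ell$. Hence every clause of $\varphi_{H,m}$ becomes true or becomes a clause of $\psi_H$.

Let $C$ be a clause of the refutation or the right-hand side $L$ of a definition. Say that $C$ *touches* a gadget if it contains one of its variables. Say that $C$ *survives* if $\rho$ maps none of its literals to 1. Each literal of a gadget is mapped to 1 with probability at least $1/4$. By independence, if $C$ touches at least $W$ gadgets, then

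$$
\Pr[C\text{ survives}]\le(3/4)^W\le2^{-wh/5}.\tag{4}
$$

Next, let $C$ be a clause, and let $\nu$ count the positive gate literals in its image. Consider a gate variable $p$. If $C$ survives and its image contains $p$, then $\neg x_p$ is the only negative literal of $C$ in the selected block. For each $\beta$, at most one choice of $x_p$ has this property. So the probability that the gadget of $p$ contributes the literal $p$ and no constant 1 is at most $1/m$. With $\theta=m/4\ge1$, independence gives

$$
\mathbb E\big[\mathbf 1_{C\text{ survives}}\cdot\theta^{\nu}\big]\le\prod_{\text{touched gadgets}}\Big(\frac34+\frac{\theta}{m}\Big)=1 .
$$

By Markov's inequality and $h\ge3$,

$$
\Pr[C\text{ survives and }\nu\ge w]\le(4/m)^w\le2^{-wh/5}.\tag{5}
$$

There are fewer than $2^{wh/5-1}$ clauses and definitions together. By (4), (5), and a union bound, we can fix $\rho$ with two properties:

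- (a) Every surviving clause or right-hand side touches fewer than $W$ gadgets.
- (b) The image of every surviving clause has fewer than $w$ positive gate literals.

*Passing to a subtree.* The surviving right-hand sides touch at most $tW<2^{H-h}$ gadgets in total. There are $2^{H-h}$ nodes of height $h$. Choose such a node $u$ whose subtree contains none of these gadgets.

Set the gate variables of all proper ancestors of $u$ to 0. Set all other variables of $\psi_H$ outside the subtree of $u$ to 1. We compare the result with the copy of $\psi_h$ rooted at $u$.

- Clauses (1) and (2) for nodes in the subtree are unchanged.
- Those for nodes that are neither in the subtree nor ancestors of $u$ become true, through their positive gate literal.
- A clause (2) for the parent of $u$ contains some $\neg y_{u,j}$, which is an axiom of the copy.
- A clause (2) for a higher ancestor contains a negated gate variable of a proper ancestor of $u$, so it becomes true.
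- Clauses (3) become true if $u\ne rt$, and are axioms of the copy otherwise.

*Removing the definitions.* Process the definitions $\xi\leftrightarrow\bigvee L$ in order. If $L$ does not survive, set $\xi=1$. Otherwise, $L$ touches no gadget in the subtree, so all its members are constants by now. Set $\xi$ to their disjunction. In both cases, all defining clauses become true.

Proposition 2, applied to the combined substitution, gives a refutation of $\psi_h$. Each gadget contributes at most one literal to a clause. By (a) and (b), every clause has fewer than $wh/2$ literals and fewer than $w$ positive gate literals. This contradicts Lemma 12. ∎

*Proof of Theorem 8.* By Lemma 11, there is an integer constant $\gamma\ge10$ such that, for $m=2^h$, the formula $\varphi_{H,m}$ has width at most $\gamma w$ and size at most $2^{\gamma w+H+2h}$. Let $k_0=5\gamma$, and put

$$
w=\Big\lfloor\frac{k}{5\gamma}\Big\rfloor,\qquad h=\Big\lfloor\frac{\varepsilon\log n}{5}\Big\rfloor,\qquad H=\lfloor\log n\rfloor-3h,\qquad m=2^h .
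$$

Since $\varepsilon\log n\ge k$, we have $h\ge\gamma w$. Also $H\ge2h$. The width is at most $k$, and the size is at most $2^{H+3h}\le n$. Using $2wh\le h^2\le2^h$, we get

$$
\frac{2^{H-h}}{wh}\ge\frac{n\,2^{-4h}}{2wh}\ge n\,2^{-5h}\ge n^{1-\varepsilon}.
$$

Lemma 13 thus gives length at least $2^{wh/5-1}\ge2^{wh/10}$. As $w\ge k/(10\gamma)$ and $h\ge(\varepsilon\log n)/10$, the claim holds with $c=1/(1000\gamma)$. ∎

**Corollary 14** (Solver LB). *Suppose that every run of a SAT solver on an unsatisfiable formula yields a resolution refutation of length polynomial in the running time. Then, for $k\ge k_0$ and $n\ge2^k$, the solver needs time $n^{\Omega(k)}$ on some formula of size at most $n$ with $\mathsf{dcw}\le k$.*

This covers CDCL with any branching, restart, and deletion policy [4], even if a $k$-expression is supplied to guide these policies. It does not cover preprocessing that resolution cannot simulate.

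### 4.4 Credulous Reasoning

**Theorem 15** (Stable/Admissible/Complete LB). *There are constants $c'>0$ and $k_1$ such that the following holds for all $0<\varepsilon\le1$, $k\ge k_1$, and $n\ge2^{k/\varepsilon}$. There is an AF $(A,R)$ of directed clique-width at most $k$ with $|A|+|R|\le n$, and an argument $g$ that lies in no admissible set. Each of the three standard encodings, together with $e_g$, has size at most $n$. Each of their refutations with at most $n^{1-\varepsilon}$ definitions has length at least $n^{c'\varepsilon k}$.*

*Proof.* We apply the usual translation [10] to $\varphi=\varphi_{H,m}$. The arguments are the literals, the clauses, and $g$. Complementary literals attack each other, each literal attacks the clauses containing it, and every clause attacks $g$. An admissible set containing $g$ would contain a consistent set of literals that meets every clause. So there is no such set. The AF and its three encodings have size $O(\|\varphi\|)$.

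Take an expression with $k'$ colors for the directed incidence graph. Split each color $c$ into $c^+$, $c^-$, and $c^{\mathrm{cl}}$, for positive literals, negative literals, and clauses. Replace each variable by its two mutually attacking literals, and apply each recoloring to all three copies. Replace $\eta_{c,d}$ by $\eta_{d^+,c^{\mathrm{cl}}}$ and $\eta_{c^-,d^{\mathrm{cl}}}$. At the end, add $g$ with a fresh color and attack it from all clause colors. This uses $3k'+1$ colors.

Now substitute, for literals $\ell$ and clauses $C$,

$$
e_\ell=\ell,\quad o_\ell=\neg\ell,\qquad e_C=0,\quad o_C=1,\qquad e_g=1,\quad o_g=0 .
$$

Four kinds of clauses turn into $C$: the stability clause of $C$, the admissibility clause of the attack $(C,g)$, the long defining clause of $o_C$, and the completeness clause of $C$. All other clauses of the encodings become true, as does the unit $e_g$. Added definitions turn into definitions over the variables of $\varphi$. By Proposition 2, the bound of Lemma 13 applies to all three encodings. The parameters are chosen as for Theorem 8, with a larger constant $\gamma$. ∎

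## 5 Conclusion

For resolution, small directed clique-width gives length $n^{\Theta(k)}$ in the worst case, although dynamic programming runs in time $2^{O(k)}\cdot\mathrm{poly}(n)$. Preserving clique-width is therefore not enough to guarantee short proofs. Decomposition-guided encodings succeed because their auxiliary variables name disjunctions over color classes, and almost linearly many such definitions are necessary.

Several questions remain. Our formulas have size exponential in $k$, so the lower bound is tight only for $k=O(\log n)$. They use a branching $k$-expression, which leaves linear clique-width unsettled. It would also be useful to know whether cutting planes, the proof system behind pseudo-Boolean solvers, can exploit clique-width without re-encoding.

## References

[1] M. Alekhnovich and A. Razborov. Satisfiability, branch-width and Tseitin tautologies. *Comput. Complexity* 20, 2011.

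[2] A. Atserias and V. Dalmau. A combinatorial characterization of resolution width. *J. Comput. Syst. Sci.* 74, 2008.

[3] A. Atserias, M. Lauria, and J. Nordström. Narrow proofs may be maximally long. *ACM Trans. Comput. Log.* 17, 2016.

[4] P. Beame, H. Kautz, and A. Sabharwal. Towards understanding and harnessing the potential of clause learning. *JAIR* 22, 2004.

[5] E. Ben-Sasson. Size-space tradeoffs for resolution. *SIAM J. Comput.* 38, 2009.

[6] P. Besnard and S. Doutre. Checking the acceptability of a set of arguments. *NMR*, 2004.

[7] S. Cai and Z. Li. Short resolution refutations for CNFs with bounded weighted incidence treewidth. arXiv:2610.02047, 2026.

[8] A. Calì and I. Razgon. Regular resolution for CNF of bounded incidence treewidth with few long clauses. arXiv:1905.10867, 2019.

[9] S. Cook, P. McKenzie, D. Wehr, M. Braverman, and R. Santhanam. Pebbles and branching programs for tree evaluation. *ACM Trans. Comput. Theory* 3, 2012.

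[10] Y. Dimopoulos and A. Torres. Graph theoretical structures in logic programs and default theories. *Theor. Comput. Sci.* 170, 1996.

[11] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77, 1995.

[12] E. Fischer, J. A. Makowsky, and E. V. Ravve. Counting truth assignments of formulas of bounded tree-width or clique-width. *Discrete Appl. Math.* 156, 2008.

[13] M. Fürer. Efficient arbitrary and resolution proofs of unsatisfiability for restricted tree-width. *LATIN*, 2012.

[14] K. Imanishi. An upper bound for resolution size: Characterization of tractable SAT instances. *WALCOM*, 2017.

[15] Y. Mahmood, M. Hecher, J. Groven, and J. K. Fichte. Structure-aware encodings of argumentation properties for clique-width. arXiv:2511.10767, 2025.

[16] S. Mengel and R. Wallon. Graph width measures for CNF-encodings with auxiliary variables. *JAIR* 67, 2020.

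[17] S. Ordyniak, D. Paulusma, and S. Szeider. Satisfiability of acyclic and almost acyclic CNF formulas. *Theor. Comput. Sci.* 481, 2013.

[18] M. S. Paterson and C. E. Hewitt. Comparative schematology. *Project MAC Conference on Concurrent Systems and Parallel Computation*, 1970.

[19] I. Rish and R. Dechter. Resolution versus search: Two strategies for SAT. *J. Autom. Reasoning* 24, 2000.

[20] S. H. Sæther, J. A. Telle, and M. Vatshelle. Solving #SAT and MaxSAT by dynamic programming. *JAIR* 54, 2015.

[21] F. Slivovsky and S. Szeider. Model counting for formulas of bounded clique-width. *ISAAC*, 2013.

## 6 Detailed Proofs

### Resolution Upper Bound

*Proof of Theorem 7.* We use the interfaces of the dynamic programming algorithm in [20]. Let $T$ be the tree of a $k$-expression of the undirected incidence graph. Write $X_b$ and $\varphi_b$ for the variables and clauses below a node $b$. The *interface* of a total assignment at $b$ is a pair $(I,O)$:

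- $I$ is the set of clauses in $\varphi_b$ satisfied by a literal over a variable outside $X_b$.
- $O$ is the set of clauses outside $\varphi_b$ satisfied by a literal over $X_b$.

*Interfaces have small decision trees.* Consider a family of restrictions of distinct clauses of $\varphi$, all with the same variable set. Query these variables in a fixed order, and stop when all members are satisfied or no variable remains. Each inner node of this tree is a proper prefix of the falsifying assignment of some member. So the tree has at most $n+1$ leaves, and each leaf determines which members are satisfied.

Each class at $b$ gives two such families. The first consists of its clauses, restricted to variables outside $X_b$. The second consists of the clauses outside $\varphi_b$ that meet its variables, restricted to those variables. Running the at most $2k$ trees in succession gives a decision tree $D_b$ for the interface, with at most $s=(n+1)^{2k}$ leaves. We identify its leaves with partial assignments.

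Call $(I,O)$ *feasible* at $b$ if some assignment to $X_b$ satisfies all of $\varphi_b\setminus I$ and satisfies exactly the clauses $O$ outside $\varphi_b$. For every leaf $\tau$ of $D_b$ with an infeasible interface, we derive a clause falsified by $\tau$. We proceed from the leaves of $T$ upwards.

If $b$ is a variable, every interface that occurs is feasible. If $b$ is a clause $C$, infeasibility means that $\tau$ falsifies the axiom $C$.

Let $b$ have children $b_0,b_1$, and let $\tau$ have the infeasible interface $(I,O)$. Extend $\tau$ by running $D_{b_0}$ and then $D_{b_1}$, skipping variables that are already assigned. This gives at most $s^2$ branches. Each branch determines interfaces $(I_0,O_0)$ and $(I_1,O_1)$ with

$$
O=(O_0\cup O_1)\setminus\varphi_b,\qquad I_j=(I\cup O_{1-j})\cap\varphi_{b_j}\quad(j=0,1).
$$

Suppose that both were feasible, with witnesses $\alpha_0$ and $\alpha_1$. A clause of $\varphi_{b_j}\setminus I$ either lies outside $I_j$ and is satisfied by $\alpha_j$, or lies in $O_{1-j}$ and is satisfied by $\alpha_{1-j}$. Outside $\varphi_b$, the assignment $\alpha_0\cup\alpha_1$ satisfies exactly $O$. So $(I,O)$ would be feasible, a contradiction.

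Hence every branch falsifies a clause derived at a child. Resolving along the decision tree gives a clause falsified by $\tau$ in fewer than $s^2$ steps.

At the root, $D_b$ makes no query, and $(\emptyset,\emptyset)$ is infeasible because $\varphi$ is unsatisfiable. We thus derive the empty clause. The total length is at most $n+2ns^3=n^{O(k)}$. ∎

### The Set System

*Proof of Lemma 9.* Put each $i\in[K]$ into each $S(\mu)$ independently with probability $1/2$.

For distinct $\mu,\mu'$, the size of $S(\mu)\setminus S(\mu')$ is binomial with parameters $K$ and $1/4$. By Hoeffding's inequality, it is at most $K/8=64w$ with probability at most $e^{-K/32}=e^{-16w}$. There are at most $2^{16w}$ ordered pairs. So (S1) fails with probability at most $(2/e)^{16}<0.01$.

For (S2), repeating pairs allows us to consider exactly $w$ of them. Fix such pairs, and let $U$ be the span of the $\mu_j$. Choose one $\delta$ from each of the at least $2^{r-w}$ cosets of $U$. Each choice succeeds with probability at least $2^{-w}$. These events are independent, since they depend on sets $S(\mu)$ from different cosets. So all choices fail with probability at most

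$$
\exp(-2^{r-2w})=\exp(-64^w)\le\exp(-64w^2).
$$

There are $(K2^r)^w\le2^{17w^2}\le e^{12w^2}$ sequences of pairs. So (S2) fails with probability at most $e^{-52}$, and both properties hold with positive probability. ∎

### Clique-width of the Hard Formulas

*Proof of Lemma 11.* A *palette* consists of $3K$ colors, one for each selector and each block of the gate variables of a node. We use three palettes and three further colors, called *variable*, *clause*, and *done*.

For each node $v$, we build the part of the incidence graph that contains the gadgets in the subtree of $v$ and the lifts of the clauses (1) and (2) for that subtree. In the result, the gate gadgets of $v$ carry the first palette, and all other vertices have color *done*.

If $v$ is an inner node, recolor the graphs of its children to the second and third palettes, and take their union. If $v$ is a leaf, create the $3r\le3K$ variables of its input gadgets, with distinct colors from the second palette. In both cases, then create the $K$ selectors of the gate variables of $v$ in the first palette.

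Now process the variables $x$ in the gate blocks of $v$ one at a time.

1. Create $x$ with color *variable*.
2. Consider in turn each lifted clause (1) or (2) for $v$ that contains $\neg x$. Its other variables form a union of complete color classes, each occurring with a single sign. Create the clause with color *clause*, add its directed edges to these classes and to $x$, and recolor it to *done*.
3. Recolor $x$ to the color of its block.

Each lifted clause (1) or (2) for $v$ contains exactly one variable from the gate blocks of $v$, so it is created exactly once. Afterwards, recolor the second and third palettes to *done*. At the root, add the lifts of (3) in the same way; each involves one selector and one complete block. This uses $9K+3$ colors.

For the size, $\psi_H$ has $O(2^HK4^r)$ clauses, each with at most $2K+1$ literals. A positive gate literal has $2m$ lifts, and every other literal has two. Each clause therefore has at most $2^{2K+1}m$ lifts, and each lift has at most $(2K+1)(m+1)$ literals. Since $r,K=O(w)$, the total size is $2^{O(w)}2^Hm^2$. ∎
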